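\documentclass[11pt,a4paper]{article}
\usepackage[left=1.1in,right=1.1in,top=1.0in,bottom=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Sbb}{\mathbb{S}}
\newcommand{\gammabar}{\overline{\gamma}}
\newcommand{\alphabar}{\overline{\alpha}}

\title{Linear Convergence of Proximal Splitting in CAT($\kappa$) Spaces\\
from One Comparison Triangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lauster and Luke showed that compositions of prox mappings and their relaxations
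generate locally linearly convergent iterations in CAT($\kappa$) spaces, given a
common minimizer and linear metric subregularity. We give a short, self-contained
proof. One comparison triangle shows that a relaxed prox step satisfies the descent
inequality known from Hilbert space, up to a factor that tends to one near the
minimizer. The classical Fej\'er argument then applies. It yields the same
asymptotic rate, and also an explicit rate on a neighborhood whose radius depends
only on $\kappa$.
\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H09, 47J25. Secondary 53C23, 49M27.}

\section{Spaces with Curvature Bounded Above}\label{s:setting}

Throughout, $(G,d)$ is a complete CAT($\kappa$) space \cite{BH} with $\kappa>0$, and
\[
R:=\frac{\pi}{2\sqrt\kappa}.
\]
Thus points $x,w$ at distance less than $2R$ are joined by a unique geodesic $[x,w]$.
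In a geodesic triangle of perimeter less than $4R$, any two points are at most as far
apart as the corresponding points of the {\em comparison triangle}, which has the same
side lengths and lies on the sphere of curvature $\kappa$. We write
$\beta w\oplus(1-\beta)x$ for the point of $[x,w]$ at distance $\beta d(x,w)$ from $x$.
Convexity always refers to geodesics.

For proper $f\colon G\to\Rbb\cup\{+\infty\}$ and $\lambda>0$, let
\begin{equation}\label{e:prox}
\prox_{f,\lambda}(x)\in\argmin_{u\in G}\Big(f(u)+\tfrac1{2\lambda}d(u,x)^2\Big).
\end{equation}
For the indicator function of a set $C$ this is the projector $P_C$. Fix proper, convex,
lower semicontinuous functions $f_1,\dots,f_N$ and parameters $\lambda_j>0$,
$\beta_j\in(0,1]$, and put
\begin{equation}\label{e:T}
T:=T_N\circ\dots\circ T_1,\qquad
T_j:=\beta_j\prox_{f_j,\lambda_j}\oplus(1-\beta_j)\Id,\qquad
\Omega:=\bigcap_{j=1}^N\argmin f_j .
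\end{equation}
As in \cite{LL}, it is part of the hypotheses that $T$ is defined at the points
considered. Where minimizers or geodesics are not unique, any choice will do. The set
$\Omega$ is closed, and $\Omega\subset\Fix T$. The four mappings of
\cite[Theorem 4]{LL} all have the form \eqref{e:T}:
\begin{enumerate}[(i)]
\item $\prox_{f_N,\lambda_N}\circ\dots\circ\prox_{f_1,\lambda_1}$;
\item $\beta\prox_{f_1,\lambda_1}\oplus(1-\beta)\Id$;
\item $\prox_{f_2,\lambda_2}\circ\big(\beta\prox_{f_1,\lambda_1}\oplus(1-\beta)\Id\big)$;
\item $P_C\circ\big(\beta\prox_{f_1,\lambda_1}\oplus(1-\beta)\Id\big)$ with $C$ closed and convex.
\end{enumerate}
Our subject is the following result, due for these mappings to Lauster and Luke
\cite[Theorems 4 and 25]{LL}.

\begin{thm}[linear convergence of proximal splitting]\label{t:intro}
Let $\Omega\neq\emptyset$. Suppose that $T$ maps $D\subset G$ into itself and, for some
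$\mu>0$, satisfies the metric subregularity condition
\begin{equation}\label{e:msr}
d(x,\Fix T\cap D)\le\mu\,d(x,Tx)\qquad\forall x\in D.
\end{equation}
Then every fixed point of $T$ at distance less than $R$ from $\Omega$ lies in $\Omega$,
and the iteration $x_{k+1}=Tx_k$ converges linearly to a fixed point from every
$x_0\in D$ sufficiently close to $\Omega\cap D$.
\end{thm}

The proof occupies Sections \ref{s:prox} and \ref{s:conv}, and Theorem \ref{t:main} gives
the radius and the rate. Its only geometric inputs are the definition above and the
spherical law of cosines. The proof in \cite{LL} draws on local uniform convexity
\cite{Ohta}, symmetric perpendicularity \cite{Kuwae}, and almost $\alpha$-firm
nonexpansiveness of prox mappings \cite{BLL}. It tracks a violation of nonexpansiveness
through relaxations and compositions, and then shrinks the neighborhood until
\eqref{e:msr} outweighs the violation. In the argument below no violation arises.

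Sections \ref{s:methods} and \ref{s:remote} match the result with the wording of
\cite{LL}, and are not used in the proof. The first compares the rates and treats the
abstract first factor that \cite[Theorem 25]{LL} also admits. The second concerns the
starting point, which in \cite{LL} is taken near $\Fix T\cap D$. This set equals
$\Omega\cap D$ in both of the settings used there: spaces of diameter less than $R$, and
$p$-uniformly convex spaces. An example shows that convergence can fail near a fixed
point outside $\Omega$. In particular the common minimizer, which is assumed in
\cite[Theorem 25]{LL} but not mentioned in the preliminary version
\cite[Theorem 4]{LL}, cannot be dispensed with.

\section{Relaxed Prox Mappings}\label{s:prox}

Curvature enters through the function
\[
q(t):=\sqrt\kappa\,t\cot(\sqrt\kappa\,t),\qquad q(0):=1,
\]
which is continuous, positive and decreasing on $[0,R)$.

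\begin{lemma}[descent in one step]\label{t:step}
Let $f$ be proper and convex, $z\in\argmin f$, $d(x,z)<R$ and $\beta\in(0,1]$. Then
$y:=\beta\prox_{f,\lambda}(x)\oplus(1-\beta)x$ satisfies
\begin{equation}\label{e:step}
d(y,z)^2+q\big(d(x,z)\big)\,\frac{2-\beta}{\beta}\,d(x,y)^2\le d(x,z)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $w:=\prox_{f,\lambda}(x)$. By \eqref{e:prox}, no point $u$ with $f(u)\le f(w)$ is
closer to $x$ than $w$ is. Taking $u=z$ gives $d(x,w)\le d(x,z)$, so the triangle
$x,w,z$ has perimeter less than $4R$. By convexity we may take any $u\in[w,z]$, so
\begin{equation}\label{e:nearest}
w\text{ is a point of }[w,z]\text{ nearest to }x .
\end{equation}
Rescale so that $\kappa=1$, and put $a:=d(x,z)$, $a':=d(y,z)$, $b:=d(w,z)$ and
$s:=d(x,w)$. We may assume $s>0$, so that $0<s\le a<\pi/2$.

Let $\theta$ be the angle at $\bar w$ of the comparison triangle $\bar x,\bar w,\bar z$,
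with $\theta:=\pi/2$ if $b=0$. By \eqref{e:nearest} and comparison, no point of
$[\bar w,\bar z]$ is closer to $\bar x$ than $\bar w$ is. Hence $\theta\ge\pi/2$.
Let $\ell(t)$ be the distance from $\bar z$ to the point of $[\bar w,\bar x]$ at distance
$t$ from $\bar w$. By the law of cosines,
\[
\frac{\cos\ell(t)}{\cos t}=\cos b+\sin b\,\cos\theta\,\tan t ,
\]
which is nonincreasing on $[0,s]$. Since $\ell(s)=a$, and $\ell((1-\beta)s)\ge a'$ by
comparison,
\begin{equation}\label{e:cos}
\frac{\cos a'}{\cos a}\ge\frac{\cos((1-\beta)s)}{\cos s}\ge1 .
\end{equation}
In particular $a'\le a$. Take logarithms and use $t\le\tan t\le t/q(a)$ on $[0,a]$ to get
\[
\beta(2-\beta)s^2\le\int_{(1-\beta)s}^{s}2\tan t\,dt
\le\int_{a'}^{a}2\tan t\,dt\le\frac{a^2-a'^2}{q(a)} .
\]
As $d(x,y)=\beta s$, this is \eqref{e:step}.
\end{proof}

Observation \eqref{e:nearest} is taken from the proof of \cite[Theorem 21(i)]{LL}. There
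it leads, through symmetric perpendicularity, to a descent inequality that serves to
identify fixed points but is too weak to give the rate. For $\beta=1$, \eqref{e:cos} is
the spherical Pythagorean inequality. It is standard for projectors (see \cite{BH,EF}),
and Kimura and Kohsaka proved it for their resolvent with penalty $\tan d\,\sin d$
\cite[Corollary 3.2]{KK}. Cosine estimates for relaxations of quasi nonexpansive mappings
appear in \cite{EK}, and $-\log\cos d$ is used as a penalty in \cite{KaK}. Inequalities of
the shape \eqref{e:step} are called property (P1) in \cite{ALN}. What Lemma \ref{t:step}
adds is that one triangle handles the prox and its relaxation together, and retains the
Hilbert space coefficient $(2-\beta)/\beta$.

These coefficients combine by the usual rule for averaged mappings (see \cite{CY}). Put
\[
\rho_j:=\frac{\beta_j}{2-\beta_j},\qquad \tau:=\frac1{\rho_1+\dots+\rho_N}.
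\]

\begin{proposition}[compositions]\label{t:comp}
Let $z\in\Omega$ and $d(x,z)<R$. Then
\begin{equation}\label{e:descent}
d(Tx,z)^2+\tau\,q\big(d(x,z)\big)\,d(x,Tx)^2\le d(x,z)^2 .
\end{equation}
If moreover $Tx=x$, then $x\in\Omega$.
\end{proposition}

\begin{proof}
Let $u_0:=x$, $u_j:=T_ju_{j-1}$ and $s_j:=d(u_{j-1},u_j)$. By Lemma \ref{t:step} and
induction, $d(u_j,z)$ is nonincreasing in $j$. Since $q$ is decreasing, adding the $N$
inequalities \eqref{e:step} gives
\[
d(Tx,z)^2+q\big(d(x,z)\big)\sum_j s_j^2/\rho_j\le d(x,z)^2 .
\]
By the Cauchy--Schwarz inequality,
$\tau\,d(x,Tx)^2\le\tau(\sum_js_j)^2\le\sum_js_j^2/\rho_j$. This proves
\eqref{e:descent}.

If $Tx=x$, then every $s_j$ vanishes, so $x=\prox_{f_j,\lambda_j}(x)$ for every $j$.
Thus $f_j(x)$ is finite, and testing \eqref{e:prox} with $tz\oplus(1-t)x$ yields
$t(f_j(x)-f_j(z))\le t^2d(x,z)^2/(2\lambda_j)$ for $t\in(0,1)$. Dividing by $t$ and
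letting $t\searrow0$ shows that $x\in\argmin f_j$.
\end{proof}

\section{Linear Convergence}\label{s:conv}

What remains is the classical argument for Fej\'er monotone sequences \cite{BB}. It was
applied to alternating projections in CAT(0) spaces in \cite{BSS}, and in CAT($\kappa$)
spaces in \cite[Theorem 3.7]{CJL}. With $t_+:=\max\{t,0\}$, define
\[
\gamma(r):=\Big(1-\frac{\tau\,q(r)}{\mu^2}\Big)_+^{1/2},\qquad
\gammabar:=\gamma(0)=\Big(1-\frac{\tau}{\mu^2}\Big)_+^{1/2}.
\]
On $[0,R)$ the function $\gamma$ is continuous, nondecreasing and less than $1$.

\begin{thm}[radius and rate of convergence]\label{t:main}
Let $T$ be given by \eqref{e:T}, map $D$ into itself, and satisfy \eqref{e:msr}. Let
$x_0\in D$, $x_{k+1}:=Tx_k$ and $r_k:=d(x_k,\Omega\cap D)$. Assume either that $r_0<R/2$,
or that $r_0<R$ and $\Fix T\cap D\subset\Omega$. Then $(x_k)$ converges to a point
$x^*\in\Omega\subset\Fix T$, which lies in $D$ if $D$ is closed, and
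\[
r_{k+1}\le\gamma(r_k)\,r_k,\qquad d(x_k,x^*)\le2r_k\le2\gamma(r_0)^k\,r_0
\qquad\forall k\ge0 .
\]
The asymptotic rate is at most $\gammabar$. If $\gammabar>0$, then
$d(x_k,x^*)=O(\gammabar^{\,k})$.
\end{thm}

\begin{proof}
Put $Z:=\Omega\cap D$, and suppose inductively that $r_k\le r_0$. Then
$d(x_k,\Fix T\cap D)=r_k$. Under the second assumption this is trivial. Under the first,
Proposition \ref{t:comp} shows that fixed points outside $\Omega$ are at distance at least
$R$ from $Z$, and so at distance more than $R/2$ from $x_k$. Hence \eqref{e:msr} gives
$d(x_k,x_{k+1})\ge r_k/\mu$. Applying \eqref{e:descent} to points $z\in Z$ with
$d(x_k,z)\to r_k$, we obtain
\[
r_{k+1}^2+\tau\,q(r_k)\,r_k^2/\mu^2\le r_k^2 .
\]
Thus $r_{k+1}\le\gamma(r_k)r_k\le\gamma(r_0)r_k$, which completes the induction.

If $z\in Z$ and $d(x_k,z)<R$, then \eqref{e:descent} gives $d(x_m,z)\le d(x_k,z)$ for all
$m\ge k$. Therefore $d(x_k,x_m)\le2r_k$. The sequence is Cauchy, and its limit $x^*$
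satisfies $d(x_k,x^*)\le2r_k$ and lies in the closure of $Z$.

Finally, $\gamma(r_k)\to\gammabar$. If $\gammabar>0$, then
$\gamma(r_k)/\gammabar=1+O(r_k^2)$, so $\prod_k(\gamma(r_k)/\gammabar)$ converges and
$r_k=O(\gammabar^{\,k})$.
\end{proof}

Proposition \ref{t:comp} and Theorem \ref{t:main} together prove Theorem \ref{t:intro}.

\section{Splitting Methods and Their Rates}\label{s:methods}

For the mappings (i)--(iv) of Section \ref{s:setting}, the constant $\tau$ equals
\[
\frac1N,\qquad\frac{2-\beta}{\beta},\qquad1-\frac\beta2,\qquad1-\frac\beta2 .
\]
These are exactly the values of $(1-\alphabar)/\alphabar$ for the asymptotic constants
$\alphabar$ of \cite[Proposition 23]{LL}, where $N=2$ in case (i). So $\gammabar$ is the
asymptotic rate of \cite[Theorem 25]{LL}.

\begin{remark}[the non-asymptotic rate]\label{r:rate}
That theorem also states the rate $(1+\epsilon-\frac{1-\alpha}{\alpha\mu^2})^{1/2}$, where
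$\alpha$ and $\epsilon$ depend on a constant $c\in(1,2]$ of uniform convexity. A factor
$c/2$, present in \cite[Proposition 6(ii)]{LL}, is missing from the last term, and it is
needed. Indeed, for a single prox the printed rate vanishes when $\mu^2=2/c$. But for
$f=\frac12d(\cdot,z)^2$ on a spherical cap centered at $z$, the constant $\mu=1+1/\lambda$
takes every value above $1$, and the true rate is $1/(1+\lambda)>0$.

With the factor restored, the rate is $\gamma_c:=(1+\epsilon-\tau_c/\mu^2)^{1/2}$, where
$\tau_c:=\frac c2\frac{1-\alpha}{\alpha}$. This rate follows from Theorem \ref{t:main}.
To see this, put $e:=(2-c)/(c-1)$. The constants of \cite[Proposition 23]{LL} are
\begin{align*}
\text{(i)}\quad&\tau_c=\tfrac c4(1+e)\le(1+e)\tau, &\epsilon&=2e+e^2;\\
\text{(ii)}\quad&\tau_c=\sigma:=\tfrac1\beta\big(\tfrac c2(1-\beta)+1+e\big)\le\tau+\tfrac e\beta,
 &\epsilon&=\beta e;\\
\text{(iii)}\quad&\tau_c=\tfrac c2\big(\tfrac1\sigma+\tfrac1{1+e}\big)^{-1}\le(1+e)\tau,
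 &\epsilon&=(1+\beta)e+\beta e^2;\\
\text{(iv)}\quad&\tau_c=\tfrac{c^2}4(1-\beta)+\tfrac\beta2\,\tfrac{c^2}{c^2-c+2}\le\tau,
 &\epsilon&=\beta e.
\end{align*}
If $\gammabar=0$ the convergence is superlinear, so we may assume $\mu^2>\tau$, and also
$r_0>0$. In case (ii) we then have $\mu\ge1/\beta$, because $d(x_0,Tx_0)\le\beta r_0$.
In all four cases it follows that $\tau_c-\tau\le\epsilon\mu^2$, that is,
$\gammabar\le\gamma_c$.
\end{remark}

In \cite[Proposition 23(ii)]{LL} a prox may also be preceded by an abstract, asymptotically
$\alpha$-firmly nonexpansive mapping $T_0$. This serves there to build longer compositions,
which \eqref{e:T} already contains. The abstract case needs only one more use of the
Cauchy--Schwarz inequality.

\begin{proposition}[an abstract first factor]\label{t:T0}
Let $T_0\colon G\to G$. Suppose that $T':=T\circ T_0$ maps $D$ into itself and satisfies
\eqref{e:msr}, and that $\emptyset\ne S:=\Fix T'\cap D\subset\Omega$. Suppose also that,
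for some $\tau_0>0$,
\begin{equation}\label{e:T0}
d(T_0x,z)^2+\tau_0\,d(x,T_0x)^2\le(1+o(1))\,d(x,z)^2
\end{equation}
as $d(x,z)\to0$, uniformly in $z\in S$. Let $\tau':=(1/\tau_0+1/\tau)^{-1}$ and
$(1-\tau'/\mu^2)_+^{1/2}<\gamma'<1$. Then the iterates of $T'$ from any $x_0\in D$
sufficiently close to $S$ converge to a fixed point in the closure of $S$, with error
$O(\gamma'^{\,k})$.
\end{proposition}

\begin{proof}
Apply \eqref{e:descent} at the point $T_0x$, where $q(d(T_0x,z))=1-o(1)$, and add
\eqref{e:T0}. The Cauchy--Schwarz inequality gives
\[
d(T'x,z)^2+\tau'\,d(x,T'x)^2\le(1+o(1))\,d(x,z)^2 .
\]
For $x\in D$ near $S$, this and \eqref{e:msr} give $d(T'x,S)\le\gamma'd(x,S)$ and
$d(x,T'x)=O(d(x,S))$. So the steps have length $O(\gamma'^{\,k})$, and the iterates
converge to a point in the closure of $S$. That point lies in $\Omega$, and $T_0$ fixes it
by \eqref{e:T0}.
\end{proof}

If $T$ is a single prox and $\tau_0=(1-\alphabar_0)/\alphabar_0$, then
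$\tau'=1-\alphabar_0$, again in agreement with \cite{LL}.

\begin{remark}
Uniformity in $z$ and the inclusion $S\subset\Omega$ are used tacitly in the proofs of
Proposition 20 and Theorem 25 of \cite{LL}, and neither can be dropped. For the first,
take $G=D=\Rbb^2$ and $T=\Id$. Let $T_0(u,v)=(u,-v)$ if $|v|=u^2$, and $T_0(u,v)=(u,0)$
otherwise. Then \eqref{e:T0} holds with $\tau_0=1$ at each fixed point separately. For the
second, take $G=\Rbb$ and $Tt=t/2$, the prox of $t^2/2$. Let $T_0t=8-2t$ on $D=[1,3]$, and
let $T_0$ be the identity elsewhere, in particular near $\Omega=\{0\}$. In both examples
$T'$ satisfies \eqref{e:msr} and has orbits of period two arbitrarily close to $S$.
\end{remark}

\section{Remote Fixed Points}\label{s:remote}

If $\Omega\neq\emptyset$ and $G$ has diameter less than $R$, then $\Fix T=\Omega$ by
Proposition \ref{t:comp}. This is the case covered by the symmetric perpendicularity
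argument of \cite{LL}. Since prox mappings are introduced there on any complete
$p$-uniformly convex space, we verify the identity in that setting too. Such a space is
geodesic, and for every $z$ the function $d(\cdot,z)^p$ is strictly convex along
nonconstant geodesics. Nothing else about it is needed.

\begin{proposition}[uniformly convex spaces]\label{t:uc}
If the CAT($\kappa$) space $G$ is $p$-uniformly convex and $\Omega\ne\emptyset$, then
$\Fix T=\Omega$.
\end{proposition}

\begin{proof}
Let $\kappa=1$. We use three standard facts: Alexandrov angles satisfy the triangle
inequality, they are limits of spherical comparison angles of small triangles, and in a
CAT(1) space they do not exceed comparison angles \cite[I.1.14, I.2.9, II.1.7]{BH}.

Let $z\in\Omega$ and $w:=\prox_{f_j,\lambda_j}(x)\ne x$. Let $x_t\in[w,x]$ be at distance
$t$ from $w$, and put $h(t):=d(x_t,z)$. It suffices to show that $h$ is strictly
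increasing. For then each $T_j$ either fixes a given point or moves it strictly closer to
$z$, and the last paragraph of the proof of Proposition \ref{t:comp} applies. Since $h^p$
is strictly convex, we need only show that $h(t)\ge h(0)-o(t)$, and we may assume
$b:=h(0)>0$.

Fix $0<\delta<\min\{b,\pi/2\}$. For small $t$, let $v_t\in[z,x_t]$ be at distance
$b-\delta$ from $z$, so that
\[
d(x_t,v_t)=h(t)-b+\delta,\qquad\delta\le d(w,v_t)\le\delta+2t .
\]
The point $v_0$ is a projection of $w$ onto the closed ball of radius $b-\delta$ about
$z$. This ball is convex and contains $v_t$, so \eqref{e:cos} with $\beta=1$ gives
$\cos d(v_0,v_t)\ge\cos d(w,v_t)/\cos\delta\to1$. Hence $v_t\to v_0$ and
$\angle_w(v_0,v_t)\to0$.

As in \eqref{e:nearest}, $w$ is a point of $[w,z]$ nearest to $x$, and hence to each
$x_t$. The argument for $\theta\ge\pi/2$ in Lemma \ref{t:step}, applied to small
triangles, gives $\angle_w(x,v_0)\ge\pi/2$. Therefore
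$\theta_t:=\angle_w(x,v_t)\ge\pi/2-o(1)$, and
\[
\cos d(x_t,v_t)\le\cos t\cos d(w,v_t)+\sin t\sin d(w,v_t)\cos\theta_t\le\cos\delta+o(t).
\]
Thus $d(x_t,v_t)\ge\delta-o(t)$, that is, $h(t)\ge b-o(t)$.
\end{proof}

In both settings, then, Theorem \ref{t:main} applies to every $x_0\in D$ with
$d(x_0,\Fix T\cap D)<R$. At fixed points outside $\Omega$ the conclusion can fail.

\begin{example}[an orbit of period two]\label{x:cycle}
Let $e_0,e_1,e_2$ be an orthonormal basis of $\Rbb^3$, and let $\eta>0$ be small. For
orthonormal $o,v$ let $L(o,v)\subset\Sbb^2$ be the arc of points $(o+tv)/\|o+tv\|$ with
$|t|\le\eta$. If $\langle x,o\rangle>0$, the projection of $x$ onto this arc has parameter
$\langle x,v\rangle/\langle x,o\rangle$, provided this number lies in $[-\eta,\eta]$. Put
\[
A:=L(e_0,e_1),\qquad B:=L\Big(\tfrac{e_0+\sqrt7e_2}{\sqrt8},e_1\Big),\qquad
C_j:=L\big(e_0,\cos\tfrac{j\pi}3\,e_1+\sin\tfrac{j\pi}3\,e_2\big),
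\]
and let $T:=P_AP_BP_AP_{C_2}P_{C_1}$ on $D:=A$. The five projections multiply the parameter
by $\frac12,\frac12,-\frac12,\sqrt8,\sqrt8$ in turn, so $T$ acts on $A$ as $t\mapsto-t$.
Thus $\Fix T\cap D=\{e_0\}$ and \eqref{e:msr} holds with $\mu=\frac12$, but every other
point of $D$ has period two. The arcs lie in a cap of radius less than $\pi/4$. So a common
minimizer is needed even when $G$ has diameter less than $R$.

Now regard $\Sbb^2$ as the equator of $\Sbb^3$ with pole $e_3$, and replace each arc by the
convex hull of the arc and $e_3$. The projections just computed do not change, but now
$\Omega=\{e_3\}$. The fixed point $e_0$ is at distance exactly $R=\pi/2$ from $\Omega$, so
the radius in Proposition \ref{t:comp} is sharp.
\end{example}

\section{Open Problems}

Our argument needs a common minimizer, and Example \ref{x:cycle} shows that
\eqref{e:msr} alone does not make up for its absence. Sufficient conditions for
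quantitative convergence without common minimizers are the subject of recent work of Luke
and Mirhashemi \cite{LM}. The example has five factors. We do not know the least number of
factors for which such a failure can occur in a space of diameter less than $R$.

\begin{thebibliography}{99}\small

\bibitem{ALN} D. Ariza-Ruiz, G. L\'opez-Acedo and A. Nicolae. The asymptotic behavior of
the composition of firmly nonexpansive mappings. {\em J. Optim. Theory Appl.} 167 (2015),
409--429.

\bibitem{BSS} M. Ba\v{c}\'ak, I. Searston and B. Sims. Alternating projections in CAT(0)
spaces. {\em J. Math. Anal. Appl.} 385 (2012), 599--607.

\bibitem{BB} H. H. Bauschke and J. M. Borwein. On projection algorithms for solving convex
feasibility problems. {\em SIAM Rev.} 38 (1996), 367--426.

\bibitem{BLL} A. B\"erd\"ellima, F. Lauster and D. R. Luke. $\alpha$-firmly nonexpansive
operators on metric spaces. {\em J. Fixed Point Theory Appl.} 24 (2022). arXiv:2104.11302.

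\bibitem{BH} M. R. Bridson and A. Haefliger. {\em Metric Spaces of Non-positive Curvature}.
Springer, Berlin, 1999.

\bibitem{CJL} B. J. Choi, U. C. Ji and Y. Lim. Convergences of alternating projections in
CAT($\kappa$) spaces. arXiv:1611.01605, 2016.

\bibitem{CY} P. L. Combettes and I. Yamada. Compositions and convex combinations of
averaged nonexpansive operators. {\em J. Math. Anal. Appl.} 425 (2015), 55--70.

\bibitem{EF} R. Esp\'inola and A. Fern\'andez-Le\'on. CAT($\kappa$)-spaces, weak
convergence and fixed points. {\em J. Math. Anal. Appl.} 353 (2009), 410--427.

\bibitem{EK} T. Ezawa and Y. Kimura. Halpern iteration for a finite family of
quasinonexpansive mappings on a complete geodesic space with curvature bounded above by
one. arXiv:1911.07064, 2019.

\bibitem{KaK} T. Kajimura and Y. Kimura. A new definition of resolvents for convex
functions on complete geodesic spaces. {\em RIMS K\^oky\^uroku} 2112, 141ff.

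\bibitem{KK} Y. Kimura and F. Kohsaka. The proximal point algorithm in geodesic spaces with
curvature bounded above. arXiv:1704.05721, 2017.

\bibitem{Kuwae} K. Kuwae. Jensen's inequality on convex spaces. {\em Calc. Var. Partial
Differential Equations} 49 (2014), 1359--1378.

\bibitem{LL} F. Lauster and D. R. Luke. Convergence of proximal splitting algorithms in
CAT($\kappa$) spaces and beyond. arXiv:2105.05691, 2021. Statement numbers refer to the
arXiv version.

\bibitem{LM} D. R. Luke and M. Mirhashemi. Quantitative convergence of proximal splitting
iterations in uniformly convex metric spaces. arXiv:2605.03484, 2026.

\bibitem{Ohta} S. Ohta. Convexities of metric spaces. {\em Geom. Dedicata} 125 (2007),
225--250.

\end{thebibliography}
\end{document}
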